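\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{frontmatter}

\title{Phase Retrieval with a Morlet Wavelet and Its Companion: A Proof Without Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Ning, Wu and Zhang showed that a complex signal in $PW_B^2$ is determined, up to a global phase, by the magnitudes of its coefficients on $(4B)^{-1}\Z$ with respect to a Morlet wavelet and a companion wavelet. In this paper, we give a short, self-contained proof of their theorem. The two families of coefficients are values of one entire function on two horizontal lines. Earlier proofs of uniqueness from two such lines compare zeros and then apply the Hadamard or the inner--outer factorization. We show instead that a suitable difference of the two candidate functions has vanishing moments, so that the Weierstrass approximation theorem finishes the proof. An example shows that the sampling step cannot be increased.
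\end{abstract}

\end{frontmatter}

\section{Introduction}

Wavelet analysis, which goes back to Morlet and his coauthors \cite{morlet}, studies a signal $f\in L^2(\R)$ through the coefficients
\begin{equation}\label{eq:W}
\W_{\psi}f(b,a)=a^{-1/2}\int_{\R}f(x)\,\overline{\psi\Bigl(\frac{x-b}{a}\Bigr)}\,dx,\qquad b\in\R,\ a>0.
\end{equation}
Wavelet phase retrieval asks whether the magnitudes of these coefficients determine $f$ up to a constant of modulus one.

For certain windows, the question becomes whether a holomorphic function is determined by its modulus on two parallel lines. Such data have long been used in optics \cite{walker}. In 2015, Mallat and Waldspurger \cite[Theorem 2.1]{MW} proved two-line uniqueness in the Hardy space of a half-plane by inner--outer factorization, and applied it to Cauchy wavelets. In 2023, Alaifari, Bartolucci and Wellershoff \cite{ABW} deduced a sampled version for bandlimited signals. In the same year, Wellershoff \cite{W} proved that Gabor magnitudes sampled in two frequency bins determine a bandlimited signal. He used Hadamard's factorization theorem and a complex version of a M\"untz--Sz\'asz type theorem of Zalik. In 2024, Chalendar and Partington \cite[Theorem 2.13]{CP} gave a shorter argument in the half-plane, again by inner--outer factorization.

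In 2026, Liu, Ning, Wu and Zhang \cite{LNWZ} considered the Morlet wavelet
\begin{equation}\label{eq:psi}
\psi(x)=\pi^{-1/4}\bigl(e^{it_0x}-e^{-t_0^2/2}\bigr)e^{-x^2/2},\qquad t_0\in\R\setminus\{0\},
\end{equation}
and constructed the companion wavelet $h_{a,w}$ recalled in \eqref{eq:h}. Their main result \cite[Theorem 4.4]{LNWZ} says that the two resulting families of magnitudes, sampled on $\frac1{4B}\Z$, determine every complex signal of bandwidth $B$ up to a global phase. They prove it by a reduction to Wellershoff's theorem.

We prove the same result, for all values of the parameters, without any factorization theorem and without quoting any phase retrieval result. Two signals with the same data give entire functions $F$ and $G$ with equal moduli on two lines. As in \cite{MW,W,CP}, reflecting in both lines produces an imaginary period. Those papers apply the period to the \emph{zeros} of $F$ and $G$. They find that the zeros coincide, and need a factorization to pass from the zeros to the functions. We apply the period to a single \emph{value} $\lambda=F(x)/G(x)$. Then $F-\lambda G$ vanishes on a vertical arithmetic progression, and the Weierstrass approximation theorem gives $F=\lambda G$ directly. This shortcut is our contribution; the two lemmas that it uses are classical.

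Section 2 fixes notation and proves these lemmas. Section 3 treats magnitudes sampled on two lines. In Section 4, one Fourier transform puts the Morlet wavelet and its companion into that setting, and the main theorem follows. Section 5 gives a brief summary.

\section{Preliminaries}

\subsection{Basic notation and definitions}

Throughout, $B>0$ is fixed, and our normalizations are those of \cite{LNWZ}.

$\bullet$ We write $\widehat f(\xi)=\int_\R f(x)e^{-2\pi ix\xi}\,dx$ for the Fourier transform, regarded as a unitary operator on $L^2(\R)$.

$\bullet$ Modulation and dilation act by $M_\omega f(x)=e^{2\pi i\omega x}f(x)$ and $D_sf(x)=s^{-1/2}f(x/s)$. The Gaussian $\phi(x)=2^{1/4}e^{-\pi x^2}$ satisfies $\widehat\phi=\phi$.

$\bullet$ The notation $f\sim g$ means that $f=\lambda g$ for a constant $\lambda$ with $|\lambda|=1$.

$\bullet$ The space $PW_B^2$ consists of the $F\in L^2(\R)$ such that $\widehat F=0$ almost everywhere outside $[-B,B]$. We identify such an $F$ with the entire function
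\begin{equation}\label{eq:ext}
F(z)=\int_{-B}^{B}\widehat F(\xi)e^{2\pi iz\xi}\,d\xi,\qquad z\in\C.
\end{equation}
For real $y$, the shift $F(\cdot+iy)$ is again in $PW_B^2$, with Fourier transform $e^{-2\pi y\xi}\widehat F(\xi)$.

\subsection{Auxiliary results}

The first lemma combines the uniqueness part of the sampling theorem with a standard reflection identity; compare \cite[Proposition 1]{McD} and \cite[Lemmas 1 and 2]{W}.

\begin{lemma}\label{lem:horizontal}
If $U,V\in PW_B^2$ and $|U|=|V|$ on $\frac1{4B}\Z$, then
\[
U(z)\overline{U(\bar z)}=V(z)\overline{V(\bar z)},\qquad z\in\C.
\]
\end{lemma}

\begin{proof}
The function $R_U(t)=\int_\R\widehat U(\xi+t)\overline{\widehat U(\xi)}\,d\xi$ is bounded and vanishes for $|t|>2B$. By \eqref{eq:ext} and Fubini's theorem,
\[
U(z)\overline{U(\bar z)}=\int_{-2B}^{2B}R_U(t)e^{2\pi izt}\,dt,\qquad z\in\C,
\]
and likewise for $V$. Taking $z\in\frac1{4B}\Z$ shows that $R_U$ and $R_V$ have the same Fourier coefficients on $[-2B,2B]$. Hence they agree almost everywhere, and the claim follows.
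\end{proof}

The second lemma is a form of Lerch's uniqueness theorem for the Laplace transform \cite{lerch}, and we give the usual proof.

\begin{lemma}\label{lem:vertical}
Let $x\in\R$ and $p\in\R\setminus\{0\}$. If $H\in PW_B^2$ and $H(x+ikp)=0$ for $k=0,1,2,\dots$, then $H=0$.
\end{lemma}

\begin{proof}
Put $\theta(\xi)=e^{-2\pi p\xi}$. By \eqref{eq:ext}, the hypothesis reads
\[
\int_{-B}^{B}\widehat H(\xi)e^{2\pi ix\xi}\,\theta(\xi)^k\,d\xi=0,\qquad k=0,1,2,\dots.
\]
The map $\theta$ is a homeomorphism of $[-B,B]$ onto a compact interval. By the Weierstrass approximation theorem, the polynomials in $\theta$ are therefore dense in $C[-B,B]$, and hence in $L^2[-B,B]$. Thus $\widehat H(\xi)e^{2\pi ix\xi}=0$ almost everywhere.
\end{proof}

\section{Two-Line Measurements}

The statement below is known, since it follows from \cite[Theorem 2.1]{MW} and the sampling theorem. The simplification lies in its proof.

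\begin{theorem}\label{thm:lines}
Let $\tau\in\R\setminus\{0\}$ and $F,G\in PW_B^2$. If
\[
|F(b)|=|G(b)|\quad\text{and}\quad|F(b+i\tau)|=|G(b+i\tau)|\qquad\text{for all }b\in\tfrac1{4B}\Z,
\]
then $F\sim G$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:horizontal}, applied to $F(\cdot+iy)$ and $G(\cdot+iy)$, gives
\begin{equation}\label{eq:reflect}
F(z+iy)\overline{F(\bar z+iy)}=G(z+iy)\overline{G(\bar z+iy)},\qquad z\in\C,\ y\in\{0,\tau\}.
\end{equation}
If $G=0$, then taking $y=0$ and $z\in\R$ shows that $F=0$. Otherwise $G$ has at most countably many zeros, so there is an $x\in\R$ such that $G$ has no zero on the line $x+i\R$. Set
\[
q(t)=\frac{F(x+it)}{G(x+it)},\qquad t\in\R.
\]
In \eqref{eq:reflect}, take first $y=0$, $z=x+it$, and then $y=\tau$, $z=x+i(t+\tau)$. This gives
\[
q(t)\,\overline{q(-t)}=1\qquad\text{and}\qquad q(t+2\tau)\,\overline{q(-t)}=1.
\]
Hence $\lambda=q(0)$ has modulus one, and $q(t+2\tau)=q(t)$ for all $t$. In particular, $F-\lambda G\in PW_B^2$ vanishes at $x+2ik\tau$ for every integer $k$. By Lemma \ref{lem:vertical}, $F=\lambda G$.
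\end{proof}

\section{Morlet and Companion Measurements}

Let $\psi$ be given by \eqref{eq:psi}. For $a>0$ and $w\in\R$, put
\[
s=\sqrt{2\pi}\,a,\qquad\delta=w/s,\qquad c=e^{2\pi at_0\delta},\qquad\gamma=D_s\phi.
\]
The companion wavelet of \cite[(16)]{LNWZ} is
\begin{equation}\label{eq:h}
h_{a,w}=c\,M_\delta D_a\psi+e^{-t_0^2/2}(c-1)M_\delta\gamma.
\end{equation}
Note that $h_{a,0}=D_a\psi$, so the next lemma covers both wavelets at once. It replaces Lemmas 4.1--4.3 of \cite{LNWZ}, where the same structure is expressed through Gaussian convolutions.

\begin{lemma}\label{lem:filter}
Let $m(\xi)=e^{-t_0^2/2}\bigl(e^{2\pi at_0\xi}-1\bigr)\widehat\gamma(\xi)$. Then $m$ is real and continuous, it vanishes only at $\xi=0$, and
\begin{equation}\label{eq:hhat}
\widehat{h_{a,w}}(\xi)=e^{-\pi w^2}e^{2\pi sw\xi}\,m(\xi),\qquad w\in\R.
\end{equation}
Consequently, if $f\in PW_B^2$ and $F\in PW_B^2$ is defined by $\widehat F=m\widehat f$, then
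\begin{equation}\label{eq:lines}
\W_\psi f(b,a)=F(b),\qquad\W_{h_{a,w}}f(b,1)=e^{-\pi w^2}F(b-isw),\qquad b\in\R.
\end{equation}
\end{lemma}

\begin{proof}
We have $\widehat\gamma(\xi)=2^{1/4}s^{1/2}e^{-\pi s^2\xi^2}$. Since $at_0\neq0$, this gives the stated properties of $m$. It also gives the shift rule
\begin{equation}\label{eq:shift}
\widehat\gamma(\xi-\eta)=e^{-\pi s^2\eta^2}e^{2\pi s^2\eta\xi}\,\widehat\gamma(\xi),\qquad\xi,\eta\in\R.
\end{equation}
Put $\nu=t_0/(2\pi a)$, so that $\pi s^2\nu^2=t_0^2/2$ and $s^2\nu=at_0$. Since $\gamma(x)=\pi^{-1/4}a^{-1/2}e^{-x^2/(2a^2)}$, we have $D_a\psi=M_\nu\gamma-e^{-t_0^2/2}\gamma$, and \eqref{eq:h} becomes
\[
h_{a,w}=c\,M_{\delta+\nu}\gamma-e^{-t_0^2/2}M_\delta\gamma.
\]
Using \eqref{eq:shift} at the point $\xi-\delta$ with $\eta=\nu$, and then the definition of $c$, we obtain
\[
\widehat{h_{a,w}}(\xi)=c\,\widehat\gamma(\xi-\delta-\nu)-e^{-t_0^2/2}\,\widehat\gamma(\xi-\delta)
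=e^{-t_0^2/2}\bigl(e^{2\pi at_0\xi}-1\bigr)\widehat\gamma(\xi-\delta).
\]
Now \eqref{eq:shift} with $\eta=\delta=w/s$ yields \eqref{eq:hhat}. By \eqref{eq:W} and Plancherel's theorem,
\[
\W_{h_{a,w}}f(b,1)=e^{-\pi w^2}\int_{-B}^{B}\widehat f(\xi)m(\xi)e^{2\pi sw\xi}e^{2\pi ib\xi}\,d\xi=e^{-\pi w^2}F(b-isw).
\]
The first identity in \eqref{eq:lines} is the case $w=0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 4.4]{LNWZ}}]\label{thm:main}
Let $a,B>0$ and $t_0,w\in\R\setminus\{0\}$. Two signals $f,g\in PW_B^2$ satisfy $f\sim g$ if and only if
\begin{equation}\label{eq:data}
|\W_\psi f(b,a)|=|\W_\psi g(b,a)|\quad\text{and}\quad|\W_{h_{a,w}}f(b,1)|=|\W_{h_{a,w}}g(b,1)|
\end{equation}
for all $b\in\frac1{4B}\Z$.
\end{theorem}

\begin{proof}
If $f\sim g$, then \eqref{eq:data} holds by linearity. Conversely, assume \eqref{eq:data} and define $F,G\in PW_B^2$ by $\widehat F=m\widehat f$ and $\widehat G=m\widehat g$. By \eqref{eq:lines}, Theorem \ref{thm:lines} applies with $\tau=-sw\neq0$. Hence $m\widehat f=\lambda m\widehat g$ for some $\lambda$ with $|\lambda|=1$. Since $m\neq0$ almost everywhere, $f=\lambda g$.
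\end{proof}

The remarks below are not needed for the proof.

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{LNWZ} rests on \cite[Theorem 6]{W}. After the sampling step, the proof of that theorem passes to Bargmann transforms, which have order at most two, and shows that the difference of their zero multiplicities is periodic. It then has two cases. If the multiplicities agree, Hadamard's theorem writes the quotient as $e^Q$ with $Q$ quadratic, and the coefficients of $Q$ are determined from the two lines. If they differ, one transform vanishes on a vertical progression, and this is excluded by an extension of Zalik's theorem, an idea that \cite{W} traces in part to Grohs and Liehr \cite{GL}.

Our last step is the analogue of the second case, with Weierstrass's theorem in place of Zalik's. Because it is applied to $F-\lambda G$ rather than to $F$, it settles the whole problem. The multiplicities, the growth estimate, Hadamard's theorem and the analysis of $Q$ are no longer needed.

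One could also combine Lemma \ref{lem:filter} with the half-plane arguments of \cite{MW,CP}. These cover functions that are not bandlimited, but they require inner--outer factorization, control of the singular inner factor, meromorphic continuation of Blaschke products and the Blaschke condition.
\end{remark}

\begin{remark}[Two by-products]
By \eqref{eq:hhat}, $\widehat{h_{a,w}}$ is a nonzero Schwartz function vanishing at the origin. Thus $\int_\R|\widehat{h_{a,w}}(\xi)|^2|\xi|^{-1}\,d\xi<\infty$, which is the admissibility proved in \cite[Lemma 4.2]{LNWZ}.

Wellershoff's two-bin theorem follows as well. If $f\in PW_B^2$ and $\widehat F=\phi\widehat f$, then $|(\phi*M_{-w}f)(b)|=e^{-\pi w^2}|F(b-iw)|$ for all real $b$ and $w$. For two bins $w_0\neq w_1$, apply Theorem \ref{thm:lines} to the shifted functions $F(\cdot-iw_0)$ with $\tau=w_0-w_1$.
\end{remark}

\begin{remark}[The sampling step is sharp]
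Theorem \ref{thm:main} fails on $\beta\Z$ for every $\beta>\frac1{4B}$. To see this, we adapt the Gabor counterexamples of Alaifari and Wellershoff \cite{AW}. Put $\rho=\frac1{4\beta}<B$, choose $0<\varepsilon<\min\{\rho,B-\rho\}$ and a nonzero $E\in PW_\varepsilon^2$, and set
\[
F_\pm(z)=E(z)\bigl(e^{2\pi i\rho z}\pm ie^{-2\pi i\rho z}\bigr)=E(z)e^{-2\pi i\rho z}\bigl(e^{\pi iz/\beta}\pm i\bigr).
\]
On $\beta\Z+i\R$ the number $e^{\pi iz/\beta}$ is real, so $|F_+|=|F_-|$ there. Both $\widehat{F_\pm}$ are supported in a compact subset of $[-B,B]\setminus\{0\}$, so $\widehat{f_\pm}=\widehat{F_\pm}/m$ defines two signals $f_\pm\in PW_B^2$. By \eqref{eq:lines}, they satisfy \eqref{eq:data} for all $b\in\beta\Z$ and all $w\in\R$. However, $\widehat{f_+}=\widehat{f_-}$ on $(0,\infty)$ and $\widehat{f_+}=-\widehat{f_-}$ on $(-\infty,0)$, and neither restriction is zero. Hence $f_+\not\sim f_-$.
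\end{remark}

\section{Conclusion}

The companion wavelet differs from the dilated Morlet wavelet by a real exponential factor in frequency, so the two measure one entire function on two parallel lines. Equal magnitudes make the quotient of two such functions periodic along a vertical line, and one value of that quotient then identifies the global phase. Apart from basic properties of the Fourier transform, the proof uses only the uniqueness of Fourier coefficients, the countability of the zeros of a nonzero entire function, and the Weierstrass approximation theorem. Like the original proof, it establishes uniqueness and gives no stability estimate.

\end{document}
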